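\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\neta}{\|\eta\|_{\mathcal{L}_\infty}}

\begin{document}

\title{A Direct Proof of the Robustness Measure of Transient Stability
under Operational Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After a fault, a power grid has to respect its angle and frequency limits
while its injections keep fluctuating. Aolaritei, Lee, Vu and Turitsyn gave
an explicit disturbance bound below which the swing dynamics is locally
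input-to-state stable on a prescribed safe set. In this paper, we give a
short and elementary proof of their theorem. We modify the nonlinearity
beyond the angle limits, so that one linear differential inequality holds
for all time. Rescaling the state at its largest angular excursion then
shows that the modified region is never entered. Neither a Lyapunov
characterization of input-to-state stability nor an analysis of the flow
along the boundary is needed. The proof yields explicit exponential
estimates, and a disturbance bound that is at least as large as the original
one. A single-machine example shows that it can be strictly larger.
\end{abstract}

\begin{IEEEkeywords}
Power systems, Lur'e systems, Lyapunov methods, Input-to-state stability,
Invariant sets.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{P}{rotective} relays react to the whole post-fault transient
of a power grid. A trajectory that would eventually resynchronize can still
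trip lines or generators on its way, and fluctuating renewable injections
make this more likely. A useful stability certificate should therefore keep
angles and frequencies within their limits at all times, for all
disturbances up to a known size.

Aolaritei, Lee, Vu and Turitsyn \cite{ALVT} obtained such a certificate from
a linear matrix inequality (LMI). Their safe set $\cX$ is a sublevel set of
a Lyapunov function, cut off by the polytope $\cP$ of angle constraints.
Their main result \cite[Theorem~2 and Corollary]{ALVT} says that, for
disturbances below an explicit bound $\overline\eta$, the set $\cX$ is
invariant and the system is locally input-to-state stable (LISS) on it. The
difficulty is a circularity. The Lyapunov function is controlled only while
the state lies in $\cP$, and the state is kept in $\cP$ only by control of
the Lyapunov function.

The proof in \cite{ALVT}, which is the only one we know, first examines the
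undisturbed flow on the boundary of $\cP$. It then introduces a second,
smaller level set and invokes the Lyapunov characterization of LISS
\cite{Mir}. The boundary argument follows Vu and Turitsyn \cite{VT16,VT17},
and has precursors in the work on finite stability regions of Lur'e systems
\cite{W69,WW70}. The small-gain certificate of \cite{LAVT} handles similar
constraints, but only for trajectories that start at the equilibrium.

The present proof simplifies this route in three ways.
\begin{itemize}
\item First, we \emph{remove the circularity} by saturating a nonlinear term
outside $\cP$. The Lyapunov inequality becomes global and is integrated in
one line. This replaces the theorem of \cite{Mir}.

\item Second, we replace the boundary analysis by \emph{one rescaling}. The
argument does not involve the accelerations, so it applies with or without
disturbances. Corners and tangential contacts need no separate treatment.

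\item Third, we use \emph{a single level set}. The additional optimization
problems that define the second level in \cite{ALVT} can be dropped, and the
disturbance bound can only improve.
\end{itemize}

Besides calculus, the proof of the main theorem uses only existence and
uniqueness for globally Lipschitz differential equations. The Lyapunov
function, the LMI, and the computations of its quadratic bounds and
derivative are those of \cite{ALVT}; we repeat the computations in full.
Truncating a nonlinearity is a standard device, as are scaling by the gauge
of a polytope \cite{Bla} and deriving exponential estimates from quadratic
bounds \cite{Kha,GL}. Our contribution is the way these are combined.

Section~II sets up the model. Section~III contains the Lyapunov estimate and
the rescaling argument, and Section~IV deduces the main theorem. Section~V
gives two examples, and Section~VI concludes. Along the way we revisit the
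undisturbed result \cite[Theorem~1]{ALVT}, whose convergence claim needs a
correction in a borderline case.

\section{Power system model}

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces,
and $\sigma_{\min}$, $\sigma_{\max}$ are the extreme eigenvalues of a
symmetric matrix. Disturbances are measurable, with
$\neta=\operatorname{ess\,sup}_{t\ge0}\|\eta(t)\|<\infty$. Solutions are
locally absolutely continuous, and relations involving their derivatives
hold almost everywhere. Invariance of $\cX$ means forward invariance.

\subsection{Swing equation model}

Consider a connected lossless network of $n$ generators and an infinite bus,
whose angle and frequency are zero. Let $E$ be the incidence matrix without
the row of the infinite bus, so that $E^T$ is injective. The index $k$
always denotes the line $(i,j)$, and $\theta_{ij}=\theta_i-\theta_j$. The
post-fault dynamics is
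\begin{equation}\label{eq:swing}
\dot\theta=\omega,\quad
M\dot\omega+D\omega=p-EY\sin(E^T\theta)+\eta .
\end{equation}
The diagonal matrices $M\succ0$, $D$ and $Y\succ0$ hold the inertias,
dampings and line strengths. We fix an equilibrium $\theta^*$, so that
$p=EY\sin(E^T\theta^*)$, and use the state $x=(\theta-\theta^*,\omega)$.
The operational constraints are
\begin{align*}
\cP&=\{x:\ |\theta_{ij}|\le\overline\theta_{ij}\text{ for all lines}\},\\
\cS&=\{x:\ |\omega_i|\le\overline\omega_i\text{ for all generators}\},
\end{align*}
where $\overline\theta_{ij}>|\theta^*_{ij}|$ and $\overline\omega_i>0$. This
includes the range
$|\theta^*_{ij}|<\pi/2\le\overline\theta_{ij}\le\pi-|\theta^*_{ij}|$
considered in \cite{ALVT}.

\subsection{Lur'e representation and its extension}

Put $\phi_k(s)=\sin(\theta^*_{ij}+s)-\sin\theta^*_{ij}-s\cos\theta^*_{ij}$,
and let $\phi$ act componentwise. Then \eqref{eq:swing} reads
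\begin{equation}\label{eq:lure}
\dot x=Ax-B\phi(z)+H\eta,\qquad z=Cx,
\end{equation}
where, with $L=EY\diag(\cos(E^T\theta^*))E^T$,
\begin{gather*}
A=\begin{bmatrix}0&I\\-M^{-1}L&-M^{-1}D\end{bmatrix},\quad
H=\begin{bmatrix}0\\M^{-1}\end{bmatrix},\\
B=HEY,\qquad C=\begin{bmatrix}E^T&0\end{bmatrix}.
\end{gather*}
A state lies in $\cP$ exactly when $z_k\in J_k=[z_k^-,z_k^+]$ for all $k$,
where $z_k^\pm=\pm\overline\theta_{ij}-\theta^*_{ij}$. Note that
$z_k^-<0<z_k^+$.

Since the sine is $1$-Lipschitz, $\phi_k(s)/s$ never exceeds
$\overline\delta_k=1-\cos\theta^*_{ij}$. Let $\underline\delta_k$ be
\emph{any} number such that
\begin{equation}\label{eq:sector}
\underline\delta_k\le\phi_k(s)/s\le\overline\delta_k
\qquad\text{for }s\in J_k\setminus\{0\}.
\end{equation}
Write $\kappa_k=\overline\delta_k-\underline\delta_k$,
$\underline\Delta=\diag(\underline\delta_k)$ and
$\overline\Delta=\diag(\overline\delta_k)$. For $s\in\mathbb R$, let
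$\hat s$ be the point of $J_k$ nearest to $s$, and define
\[
g_k(s)=\overline\delta_k\hat s-\phi_k(\hat s).
\]

\begin{lemma}\label{lem:sector}
For every real $s\ne0$, we have $0\le g_k(s)/s\le\kappa_k$.
\end{lemma}
\begin{proof}
By \eqref{eq:sector}, $g_k(s)/\hat s\in[0,\kappa_k]$. Multiply by
$\hat s/s\in(0,1]$.
\end{proof}

The \emph{extended system} is
\begin{equation}\label{eq:ext}
\dot x=Ax-B\tilde\phi(z)+H\eta,\qquad
\tilde\phi(z)=\overline\Delta z-g(z).
\end{equation}
Both \eqref{eq:lure} and \eqref{eq:ext} are globally Lipschitz in $x$, so
they have unique solutions on $[0,\infty)$. They agree on $\cP$. Hence a
solution of \eqref{eq:ext} that stays in $\cP$ is the solution of
\eqref{eq:lure} with the same initial state and disturbance. Finally,
$CB=0$ and $CH=0$, so $z(t)$ is continuously differentiable and
\begin{equation}\label{eq:kin}
\dot z=CAx=E^T\omega .
\end{equation}

\subsection{Problem formulation}

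We recall the certificate of \cite{ALVT}. Take a symmetric matrix $P\succ0$
and diagonal matrices $\Lambda=\diag(\lambda_k)\succeq0$ and $\Gamma\succ0$.
Set
\[
V(x)=x^TPx+2\sum_k\lambda_k\int_0^{z_k}
\bigl(\overline\delta_ks-\phi_k(s)\bigr)\,ds ,
\]
so that $V(x)\ge x^TPx$. Let $R$ be the symmetric matrix with blocks
\begin{align*}
R_{11}&=A^T(P+C^T\Lambda\overline\Delta C)+(P+C^T\Lambda\overline\Delta C)A\\
&\quad-2C^T\underline\Delta\Gamma\overline\Delta C,\\
R_{12}&=-PB-A^TC^T\Lambda+C^T(\underline\Delta+\overline\Delta)\Gamma,\\
R_{22}&=-2\Gamma .
\end{align*}

Let $\cF$ be the finite family of linear forms $\ell(x)=z_k/z_k^\pm$. Then
$\cP=\{x:\ell(x)\le1\text{ for all }\ell\in\cF\}$. The \emph{out-flow
boundary} of $\cP$ is
\[
\cO=\{x\in\cP:\ \ell(x)=1,\ \ell(Ax)\ge0\text{ for some }\ell\in\cF\}.
\]
It consists of the points of $\cP$ at which some line has
$\theta_{ij}=\pm\overline\theta_{ij}$ and $\pm(\omega_i-\omega_j)\ge0$. The
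two levels of \cite{ALVT}, computed there face by face, are
\begin{equation}\label{eq:levels}
V_{\max}=\min_{\cO\cup\partial\cS}V,\qquad
\hat V_{\max}=\min_{\partial\cP\cup\partial\cS}V .
\end{equation}
They satisfy $0<\hat V_{\max}\le V_{\max}$.\footnote{We use only these
inequalities and $V\ge V_{\max}$ on $\cO\cup\partial\cS$. The proofs
therefore also apply if the faces of $\cP$ are relaxed to whole hyperplanes
in both minimizations.} The safe set
\[
\cX=\{x\in\cP:\ V(x)\le V_{\max}\}
\]
is a compact neighborhood of the origin. With the constants
\begin{gather*}
r=\sigma_{\min}(-R),\quad h=\|PH\|,\quad \mu=\max_k\lambda_k\kappa_k,\\
\psi_1=\sigma_{\min}(P),\quad \psi_2=\sigma_{\max}(P)+\mu\|C\|^2,
\end{gather*}
the robustness measure of \cite{ALVT} is
\begin{equation}\label{eq:etabar}
\overline\eta=\frac{r}{2h\sqrt{\psi_2}}\sqrt{\hat V_{\max}} .
\end{equation}
Our task is to show that, if $R\prec0$, then for $\neta<\overline\eta$:
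\begin{itemize}
\item[(i)] $\cX$ is an invariant subset of $\cP\cap\cS$;
\item[(ii)] the system is LISS on $\cX$.
\end{itemize}

\section{Transient stability analysis}

This section proves two independent facts about the extended system. The
first bounds a Lyapunov function along all of its solutions. The second says
that a solution starting in $\cP$ cannot violate the constraints if this
function stays at or below $V_{\max}$.

\subsection{Extended Lyapunov function}

Define
\[
U(x)=x^TPx+2\sum_k\lambda_k\int_0^{z_k}g_k(s)\,ds .
\]
This function is continuously differentiable and equals $V$ on $\cP$. We
also put
\[
w(z)=2\sum_k\Gamma_{kk}\,g_k(z_k)\bigl(\kappa_kz_k-g_k(z_k)\bigr).
\]
Every term of $w$ is nonnegative by Lemma~\ref{lem:sector}.

\begin{lemma}\label{lem:U}
For all $x\ne0$ and $m>1$,
\begin{equation}\label{eq:bounds}
\psi_1\|x\|^2\le U(x)\le\psi_2\|x\|^2,\quad U(x/m)<U(x).
\end{equation}
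If $R\preceq0$, then along every solution of \eqref{eq:ext},
\begin{equation}\label{eq:diss}
\dot U\le-r\|x\|^2-w(z)+2h\|x\|\|\eta\| .
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sector}, $2\int_0^{z_k}g_k$ lies in $[0,\kappa_kz_k^2]$
and does not increase as $z_k$ moves toward $0$. Together with $P\succ0$,
this gives \eqref{eq:bounds}. Next let $\xi=(x,\tilde\phi(z))$. Multiplying
out the blocks of $R$ gives
\begin{align*}
\xi^TR\xi={}&2x^TP(Ax-B\tilde\phi)
+2(\overline\Delta z-\tilde\phi)^T\Lambda CAx\\
&+2(\overline\Delta z-\tilde\phi)^T\Gamma(\tilde\phi-\underline\Delta z).
\end{align*}
Here $\overline\Delta z-\tilde\phi=g$. By \eqref{eq:ext} and \eqref{eq:kin},
the first two terms add up to $\dot U-2x^TPH\eta$, and the third is $w(z)$.
Since $\xi^TR\xi\le-r\|x\|^2$, we obtain \eqref{eq:diss}.
\end{proof}

\subsection{Invariance under operational constraints}

\begin{lemma}\label{lem:peak}
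We have $\cX\subseteq\cP\cap\cS$. Moreover, let $x(t)$ solve \eqref{eq:ext}
with any disturbance. If $x(0)\in\cP$ and $U(x(t))\le V_{\max}$ for all
$t\ge0$, then $x(t)$ stays in $\cX$, and hence solves \eqref{eq:lure}.
\end{lemma}
\begin{proof}
Suppose that $x(T)\notin\cP$. Let $m>1$ be the maximum of $\ell(x(t))$ over
$\ell\in\cF$ and $t\in[0,T]$, attained at $(\ell,\tau)$. Then $\tau>0$, so
the derivative of $\ell(x(t))$ at $\tau$ is nonnegative. By \eqref{eq:kin},
this derivative is $\ell(Ax(\tau))$. Thus $y=x(\tau)/m$ lies in $\cO$, and
\[
V_{\max}\le V(y)=U(y)<U(x(\tau))\le V_{\max},
\]
which is absurd. So $x(t)$ stays in $\cP$, where $V=U$, and therefore in
$\cX$.

Similarly, if some $x\in\cX$ had $m=\max_i|\omega_i|/\overline\omega_i>1$,
then $y=x/m\in\cP\cap\partial\cS$ would give the same contradiction.
\end{proof}

These lemmas are all that Section~IV needs. They also settle the undisturbed
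case under the non-strict LMI, which we record for completeness.

\begin{theorem}\label{thm:nominal}
Let $\eta=0$ and $R\preceq0$. Then $\cX$ is invariant for \eqref{eq:lure}.
All trajectories in $\cX$ converge to $0$ if and only if $\cX$ contains no
other equilibrium. This is the case whenever
$\overline\theta_{ij}<\pi-|\theta^*_{ij}|$ on every line.
\end{theorem}
\begin{proof}
By \eqref{eq:diss}, $\dot U\le-w\le0$, so Lemma~\ref{lem:peak} gives
invariance. For convergence we use LaSalle's principle, as in \cite{VT16}:
in a compact forward invariant set on which $\dot U\le0$, every trajectory
approaches the largest invariant subset of $\{\dot U=0\}$
\cite[Theorem~4.4]{Kha}. Along a trajectory in that subset $w=0$, so each
$z_k(t)$ solves $\phi_k(s)=\overline\delta_ks$ or
$\phi_k(s)=\underline\delta_ks$. These equations have finitely many roots in
$J_k$, since $\phi_k$ is analytic and not linear. Hence $z$ and $\theta$ are
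constant, and the subset consists of equilibria. This proves the
equivalence.

At an equilibrium, $EY(\sin(E^T\theta)-\sin(E^T\theta^*))=0$. Multiplying by
$(\theta-\theta^*)^T$ gives
\[
\sum_kY_{kk}\,z_k\sin\frac{z_k}{2}\,
\cos\frac{\theta_{ij}+\theta^*_{ij}}{2}=0 .
\]
If $|\theta_{ij}|+|\theta^*_{ij}|<\pi$ on every line, each term with
$z_k\ne0$ is positive. Therefore $z=0$ and $x=0$.
\end{proof}

In \cite[Theorem~1]{ALVT}, convergence is also claimed when
$\overline\theta_{ij}=\pi-|\theta^*_{ij}|$. Section~V shows that it can fail
there. The main theorem assumes $R\prec0$ and needs no such exception.

\section{Robustness measure of transient stability}

We now prove (i) and (ii) together, by integrating \eqref{eq:diss} and
applying Lemma~\ref{lem:peak}.

\subsection{Local input-to-state stability}

A function $\gamma:\mathbb R_+\to\mathbb R_+$ belongs to $\mathcal K$ if it
is continuous, strictly increasing and zero at zero. A continuous function
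$\beta(s,t)$ belongs to $\mathcal{KL}$ if it is in $\mathcal K$ for each
$t$, and decreases strictly to zero in $t$ for each $s>0$.

\begin{definition}
System \eqref{eq:lure} is LISS on a set $\Omega$ of initial states, for a
set $\Xi$ of disturbances, if some $\beta\in\mathcal{KL}$ and
$\gamma\in\mathcal K$ satisfy
\[
\|x(t)\|\le\beta(\|x(0)\|,t)+\gamma(\neta)
\]
whenever $x(0)\in\Omega$, $\eta\in\Xi$ and $t\ge0$.
\end{definition}

\subsection{Robust stability certificate}

\begin{theorem}\label{thm:main}
Let $R\prec0$, and put
\[
\eta_{\max}=\frac{r}{2h\sqrt{\psi_2}}\sqrt{V_{\max}},\qquad
\alpha=\frac{r}{2\psi_2}.
\]
If $x(0)\in\cX$ and $\neta\le\eta_{\max}$, then the solution of
\eqref{eq:lure} stays in $\cX\subseteq\cP\cap\cS$. With
$\rho=4\psi_2h^2\neta^2/r^2$, it satisfies, for all $t\ge0$,
\begin{align}
V(x(t))&\le e^{-\alpha t}V(x(0))+(1-e^{-\alpha t})\rho,\label{eq:V}\\
\|x(t)\|&\le\sqrt{\frac{\psi_2}{\psi_1}}
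\Bigl(e^{-\alpha t/2}\|x(0)\|+\frac{2h}{r}\neta\Bigr).\label{eq:iss}
\end{align}
\end{theorem}
\begin{proof}
Let $x(t)$ be the solution of the extended system. By Lemma~\ref{lem:U} and
the inequality $2ab\le\frac r2a^2+\frac2rb^2$,
\[
\dot U\le-\frac r2\|x\|^2+\frac{2h^2}{r}\neta^2\le-\alpha(U-\rho).
\]
Thus $e^{\alpha t}(U-\rho)$ is nonincreasing, which is \eqref{eq:V} with $U$
in place of $V$. Both $U(x(0))$ and $\rho$ are at most $V_{\max}$ by
hypothesis, so $U(x(t))\le V_{\max}$ for all $t$. By Lemma~\ref{lem:peak},
$x(t)$ stays in $\cX$ and solves \eqref{eq:lure}. Since $U=V$ on $\cX$,
\eqref{eq:V} follows. Finally, \eqref{eq:bounds} gives
$\psi_1\|x(t)\|^2\le e^{-\alpha t}\psi_2\|x(0)\|^2+\rho$, and taking square
roots yields \eqref{eq:iss}.
\end{proof}

The main result of \cite{ALVT} is a special case.

\begin{corollary}[{\cite[Theorem~2 and Corollary]{ALVT}}]
If $R\prec0$, then \eqref{eq:lure} is LISS on $\cX$ for
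$\Xi=\{\eta:\neta<\overline\eta\}$. For $\eta\in\Xi$, a trajectory starting
in $\cX$ stays in $\cX$, respects the operational constraints, and lies in
$\{V<\hat V_{\max}\}$ from some time on. If $\eta=0$, it converges to the
post-fault equilibrium.
\end{corollary}
\begin{proof}
We have $\overline\eta\le\eta_{\max}$, so Theorem~\ref{thm:main} applies.
Estimate \eqref{eq:iss} gives LISS, and convergence when $\eta=0$. By
\eqref{eq:V}, $\limsup_{t\to\infty}V(x(t))\le\rho$, and
$\rho=\hat V_{\max}\neta^2/\overline\eta^2<\hat V_{\max}$.
\end{proof}

\begin{remark}
The smaller level $\hat V_{\max}$ is used in \cite{ALVT} out of concern that
a disturbance might keep a trajectory from turning back at the boundary of
$\cP$. Lemma~\ref{lem:peak} rules this out. The disturbance is absent from
\eqref{eq:kin}, so the out-flow boundary does not depend on it.
\end{remark}

\section{Numerical illustration}

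Both examples can be checked by hand. They concern a single machine
connected to an infinite bus,
\[
\dot\theta=\omega,\qquad\dot\omega=-\omega-\sin\theta+\eta,
\]
with $\theta^*=0$, $\overline\delta=0$, $\Lambda=0$ and
$\overline\omega=\pi$.

First let $\overline\theta=\pi/2$. We may take $\underline\delta=-1/2$,
because $\sin s/s\ge2/\pi$ for $0<|s|\le\pi/2$. With $\Gamma=4$,
\[
P=\begin{bmatrix}3&1\\1&2\end{bmatrix}
\quad\text{gives}\quad
-R=\begin{bmatrix}2&0&3\\0&2&2\\3&2&8\end{bmatrix},
\]
and $r=5-\sqrt{22}>0$. The minima of $V$ on $\cO$, $\partial\cP$ and
$\partial\cS$ are $3\pi^2/4$, $5\pi^2/8$ and $5\pi^2/3$, respectively. Hence
$\eta_{\max}=\sqrt{6/5}\,\overline\eta$, and the certified bound rises from
about $0.090$ to about $0.099$.

Next let $\overline\theta=\pi$ and $\underline\delta=-1$, a choice allowed
in \cite{ALVT}. With $\Gamma=1$,
\[
P=\begin{bmatrix}1&1\\1&2\end{bmatrix}
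\quad\text{gives}\quad
-R=2\begin{bmatrix}1&1&1\\1&1&1\\1&1&1\end{bmatrix}\succeq0 .
\]
Here $V=(\theta+\omega)^2+\omega^2$ has minimum $\pi^2$ on both $\cO$ and
$\partial\cS$. The set $\cX$ therefore contains the equilibrium $(\pi,0)$,
so the condition for convergence in Theorem~\ref{thm:nominal} cannot be
omitted.

\section{Conclusion}

We proved the robustness measure of \cite{ALVT} from one linear differential
inequality and one rescaling. Extending the nonlinearity makes the
inequality valid for all time, and the rescaling shows that trajectories
from the safe set never reach the region where the model was changed. With
the same LMI and the same safe set, this gives an explicit decay rate and
gain, and allows $V_{\max}$ in place of $\hat V_{\max}$ in the disturbance
bound.

\end{document}
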